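# How Much Foresight Does Deception Need? Tight Bounds for Stochastic Deception Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic deception game of He, Islam, Jin and Dai, a defender who spends $d$ hides the state with probability $1-e^{-\lambda d}$ and plans over an effective horizon $H=1/(1-\beta)$. This paper asks how slowly the normalized value can converge as $H$ grows, assuming that a deceived attacker plays a fixed mixed action. If that action may omit some attacks, as when the attacker believes a decoy, there is an $n$-state game whose error decays like $1/\log\cdots\log H$, with $n-2$ logarithms. Its value is at least $1/6$ until $H$ passes a tower of $n-2$ exponentials, although its limit is $0$. The number $n-2$ is shown to be optimal. If a deceived attacker uses every attack with positive probability, as in the original uniform model, each game converges at a polynomial rate. For the uniform model with $m$ attacks and rewards in $[0,1]$, the largest gain of foresighted deception budgets over a constant budget is also determined, up to two states. It is at most $(1+\log(1+\lambda nm/4))/\lambda$ per timeslot, whatever the horizon.**

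## I. Introduction

A defender who knows more than its attacker can profit by controlling what the attacker sees. Game-theoretic accounts of such deception cover network security [1], multi-period signaling [2] and repeated play [3]. He, Islam, Jin and Dai [4] brought it into dynamic environments through the *stochastic deception game* (SDG), in which the defender pays in each timeslot for a chance to conceal the state. Their simulations show gains that increase with the discount factor $\beta$. They analyze the case in which a deceived attacker acts uniformly at random, and leave other disguises to future work.

Two questions decide how far this approach can be taken. How large must $H=1/(1-\beta)$ be before the discounted solution describes the long run? And how much can be gained by planning the deception budget at all?

For finite stochastic games, the first question is well understood. Normalized values converge at a polynomial rate in $H$ [5]. With rational data, a horizon doubly exponential in the size of the game gives constant accuracy [6], and value iteration can need doubly exponentially many steps [7]. Related thresholds for perfect-information games are studied in [8]. These results do not cover SDGs, where the budget is continuous and unbounded. With continuous actions, convergence can fail altogether [9]. Bolte, Gaubert and Vigeral [10] prove convergence whenever the dynamic programming operator is definable in an o-minimal structure, which covers SDGs. Their rate, however, requires a polynomially bounded structure, and the SDG operator contains an unrestricted logarithm.

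This work shows that the logarithm can compound from state to state. With a believed decoy, a game with $n$ states, deterministic transitions and rewards in $\{0,1\}$ needs a horizon that is a tower of height $n-2$. A matching upper bound shows that no $n$-state SDG has a convergence rate with more than $n-2$ nested logarithms. Such rates cannot occur when the deceived attacker randomizes over all attacks. For the uniform attacker of [4], the second question is answered by upper and lower bounds that differ by two states.

Several tools are borrowed. The upper bound on the number of logarithms combines Rosenlicht's theory of Hardy fields [11] with the valuation inequality of Wilkie and van den Dries [12, 13]. The polynomial rate uses a power-law rescaling of strategies, an idea found in Oliu-Barton [14]. The upper bound on the gain follows the perturbation arguments of O'Cinneide [15] and Solan [16].

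Section II presents an example and the model. Section III gives the tower and the matching upper bound. Section IV treats randomizing attackers. Section V evaluates the results numerically, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

### A. The Layered Defense Game

Fix $n\ge3$ and put $k=n-2$. The game $\mathcal G_n$ has a normal state $b$ and states $c_k,\dots,c_1,c_0$. In $c_j$, an intrusion is under way and $j$ protective layers remain. The attacker can *wait* or *strike*. In state $b$, the defender's rewards and the transitions are as follows.

| | wait | strike |
|---|---|---|
| operate | reward 1, stay in $b$ | reward 0, move to $c_k$ |
| guard | reward 0, stay in $b$ | reward 1, stay in $b$ |

Elsewhere the defense action has no effect. In $c_j$ with $j\ge1$ the reward is $0$, waiting returns the system to $b$, and striking moves it to $c_{j-1}$. The state $c_0$ is absorbing and represents the loss of the system. There the reward is $0$ if the attacker waits and $1$ if it wastes a strike, so waiting is strictly dominant.

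The defender deceives by pretending that the system is already lost. After spending $d\ge0$, it displays $c_0$ with probability $1-e^{-d}$, and the attacker then waits. The same game results if deception shows nothing and an attacker who sees nothing stays idle.

The mechanism is as follows. A failed deception in $c_1$ costs roughly $H$, so the defender spends about $\log H$ there. A failure in $c_2$ then costs about $\log H$, so it spends about $\log\log H$. Each layer adds one logarithm.

### B. The SDG Model

An SDG has a set $\mathcal S$ of $n$ states, finitely many defenses $i$, and $m$ attacks $j$. Its rewards are $R(s,i,j)\in[0,1]$, its transition probabilities are $P(s'|s,i,j)$, and its deception coefficient is $\lambda>0$. Each state also has a fixed mixed attack $u_s$, called the *deceived response*.

In state $s$, the defender spends a budget $d\ge0$. With probability $1-e^{-\lambda d}$ the deception succeeds and the attacker plays $u_s$. Otherwise the attacker sees $s$ and acts freely. As in [4], the defender learns the outcome before choosing a defense, and the game is zero-sum. The defender maximizes the $\beta$-discounted sum of rewards minus budgets, where $0<\beta<1$.

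The game is *uniform* if every $u_s$ is uniform, which is the case analyzed in [4]. It has *full support* if every $u_s$ gives positive probability to every attack. Allowing arbitrary $u_s$ is the way decoys are modeled here. In all cases the deceived attacker follows a fixed rule and makes no inference about the deception.

For $V\in\mathbb R^{\mathcal S}$, define
$$Q(s,i,j)=R(s,i,j)+\beta\sum_{s'}P(s'|s,i,j)V(s').$$
Let $N_s$ be the value of the matrix game $Q(s,\cdot,\cdot)$. Let $B_s=\max_i\sum_j u_s(j)Q(s,i,j)$, and put $\Delta_s=B_s-N_s\ge0$. The optimality equation is
$$V(s)=\max_{d\ge0}\left\{-d+e^{-\lambda d}N_s+(1-e^{-\lambda d})B_s\right\}.\tag{1}$$
The maximizer is $d_s=\lambda^{-1}\log\max\{1,\lambda\Delta_s\}$. Hence (1) reads
$$V(s)=\begin{cases}N_s,&\lambda\Delta_s\le1,\\ B_s-\big(1+\log(\lambda\Delta_s)\big)/\lambda,&\lambda\Delta_s>1.\end{cases}\tag{2}$$

*Fact 1:* Equation (1) has a unique solution $V_H\in[0,H]^{\mathcal S}$. It is the value of the game, and iterating (1) converges to it.

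*Proof:* The right side of (1) is monotone in $V$, and increases by $\beta a$ when a constant $a$ is added to $V$. It is therefore a $\beta$-contraction in the max-norm. It lies between $N_s$ and $B_s$, so it preserves $[0,H]^{\mathcal S}$. Shapley's argument [17] identifies the fixed point with the value. ∎

Algorithm 1 of [4] is this iteration, so its limit is already optimal for the chosen $\beta$. What remains is the effect of that choice.

Write $v_H=V_H/H$ for the normalized value. Put $L_0=H$ and $L_{j+1}=\log L_j$. Put $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(j+1)=e^{\mathrm{Tow}(j)}$. Unless stated otherwise, asymptotic notation refers to a fixed game as $H\to\infty$.

## III. The Foresight That Decoys Require

*Proposition 1:* For every $n\ge3$, the game $\mathcal G_n$ has the following properties.

1. $v_H(b)\sim1/L_{n-2}$. In particular, $v_H(b)\to0$.
2. $v_H(b)\ge1/6$ whenever $H\le\mathrm{Tow}(n-2)$.
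3. Add a third defense, *isolate*, which in state $b$ earns $1/7$ and stays in $b$ against either attack. For $H\le\mathrm{Tow}(n-2)$, the optimal stationary strategies given by (1) lose the system almost surely, and the long-run average reward from $b$ is $0$. For all sufficiently large $H$, it is $1/7$.

*Proof:* See Appendix A. ∎

Part 3 uses average reward, the metric of the simulations in [4]. It shows that the delay affects the defender's decisions as well as its estimates. The next result shows that no game with $n$ states can produce one more logarithm.

*Proposition 2:* In every SDG with $n\ge2$ states, the limit $v_\infty=\lim_{H\to\infty}v_H$ exists. There are constants $c>0$ and $H_0$, depending on the game, such that
$$\|v_H-v_\infty\|_\infty\le L_{n-2}^{-c}\qquad\text{for all }H\ge H_0.$$

*Proof:* See Appendix B. ∎

The bound allows any numbers of actions, any real data and any deceived responses. Together, Propositions 1 and 2 show that the rate $1/L_k$, for $k\ge1$, first occurs with exactly $k+2$ states.

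## IV. Foresight Against a Randomizing Attacker

The discounted value of $\mathcal G_n$ overstates the defender's prospects, and the deceived attacker never strikes. Slow convergence always requires an overestimate and an omitted attack.

*Proposition 3:* For every SDG there is $c>0$, depending on the game, such that $v_H(s)\ge v_\infty(s)-O(H^{-c})$ for all $s$. If the game has full support, $c$ can be chosen so that $\|v_H-v_\infty\|_\infty=O(H^{-c})$.

*Proof:* See Appendix C. ∎

Now consider the gain from planning the budget in a uniform game. The baseline in [4] sets $\beta=0$, which makes the defense myopic as well as the deception. To isolate deception, consider a *flat* defender who chooses its defenses optimally but spends the same budget $d$ in every timeslot. Let $v_H^d$ be its normalized value, and define
$$\Gamma(n,m,\lambda)=\sup\Big(v_H(s)-\sup_{d\ge0}v_H^d(s)\Big).$$
The outer supremum is over all uniform SDGs with parameters $n,m,\lambda$, all horizons and all initial states.

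Let $\sigma(\theta)=1/(1+e^{-\theta})$ and $\rho(d)=1+m/(e^{\lambda d}-1)$, with $\rho(0)=\infty$ and $\sigma(-\infty)=0$. For $k\ge1$, put
$$\Lambda_k=\sup_{\theta\in\mathbb R}\ \inf_{d\ge0}\ \big\{d+\sigma(\theta)-\sigma(\theta-k\log\rho(d))\big\}.\tag{3}$$

*Proposition 4:* For all $n\ge3$, $m\ge2$ and $\lambda>0$,
$$\Lambda_{n-2}\le\Gamma(n,m,\lambda)\le\Lambda_n\le\frac{1+\log(1+\lambda nm/4)}{\lambda}.$$
The single budget $d^\circ=\lambda^{-1}\log(1+\lambda nm/4)$ guarantees the last bound for all such games, horizons and initial states. Moreover, if $\lambda\to\infty$ with $\log(km)=o(\lambda)$, then
$$\lambda\Lambda_k=1+\log(\lambda km/4)+o(1).$$

*Proof:* See Appendix D. ∎

The upper bound is proved against a defender whose deception is free and never fails. It therefore limits every improvement of the concealment mechanism that leaves the deceived attacker uniform.

## V. Numerical Results

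The table gives rounded values of $v_H(b)$ in $\mathcal G_n$, obtained from the scalar equation (5) of Appendix A. It is only an illustration and is not used in the proofs.

| | $H=10^3$ | $H=10^6$ | $H=10^{100}$ | $H\to\infty$ |
|---|---|---|---|---|
| $n=3$ | 0.13 | 0.07 | 0.004 | 0 |
| $n=4$ | 0.20 | 0.17 | 0.12 | 0 |
| $n=6$ | 0.24 | 0.24 | 0.23 | 0 |

With six states, Proposition 1 keeps the value at or above $1/6$ for every $H\le\mathrm{Tow}(4)$, a number larger than $10^{1{,}000{,}000}$.

In the $K$-node network protection game of [4], $n=m=2^K$. Once rewards and budgets are rescaled so that rewards lie in $[0,1]$, Proposition 4 bounds the gain over a flat budget by $(1+\log(1+4^{K-1}\lambda))/\lambda$. For $\lambda=100$, this is about $0.07$ with two nodes and $0.18$ with ten.

## VI. Conclusions and Future Works

The foresight that deception requires depends on what a deceived attacker does. If it randomizes over all attacks, values converge polynomially. In the uniform case, a constant budget also comes within a horizon-independent bound of the optimum. If it can be persuaded to refrain from some attacks, the required horizon can be a tower of exponentials, and the slowest convergence with $n$ states involves exactly $n-2$ logarithms.

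The constants in Propositions 2 and 3 are not explicit, and bounding them in terms of the size of the game is left open. It would also be useful to know which rates can occur when the attacker pays for surveillance.

## Appendix A
## Proof of Proposition 1

Let $\varphi(x)=x$ for $0\le x\le1$ and $\varphi(x)=1+\log x$ for $x>1$. Since $\lambda=1$, equation (2) is $V(s)=B_s-\varphi(\Delta_s)$. For $v\in[0,1/2]$, define
$$x_0=(H-1)v,\qquad x_j=\beta\big(v+\varphi(x_{j-1})\big)\quad(1\le j\le k).\tag{4}$$
These quantities are nonnegative, continuous and nondecreasing in $v$. Hence
$$v=\frac1{2+x_k}\tag{5}$$
has exactly one solution in $(0,1/2]$. For this solution, set
$$V(b)=Hv,\qquad V(c_0)=0,\qquad V(c_j)=\beta V(b)-\varphi(x_{j-1})\quad(1\le j\le k).$$
Then $\beta(V(b)-V(c_j))=x_j>0$ for $0\le j\le k$.

We check that $V$ solves (2). In $c_0$, $B=N=0$. In $c_j$ with $j\ge1$, $B=\beta V(b)$ and $\Delta=x_{j-1}$, as required. In $b$, subtracting $\beta V(b)$ from every entry of $Q$ leaves
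$$\begin{pmatrix}1&-x_k\\0&1\end{pmatrix}.\tag{6}$$
This matrix has value $1/(2+x_k)=v$. Its unique optimal strategies operate and strike with probability $v$ each. The best response to waiting earns $1$, so $\Delta_b=1-v<1$. Equation (2) thus requires $V(b)=\beta V(b)+v$, which holds. By Fact 1, $v_H(b)=v$.

*Part 1.* By (4),
$$x_0\le H,\qquad x_j\le\tfrac32+\log\max\{1,x_{j-1}\}.\tag{7}$$
Thus $x_k=O(L_k)$, so $1/v=O(L_k)$ and $\log x_0\sim\log H$. Induction in (4) gives $x_j\sim L_j$ for $1\le j\le k$. Equation (5) then gives $v\sim1/L_k$.

*Part 2.* If $t\ge1$ and $x_{j-1}\le4e^t$, then (7) gives $x_j\le\frac32+\log4+t\le4t$. Starting from $x_0\le\mathrm{Tow}(k)$, we obtain $x_j\le4\,\mathrm{Tow}(k-j)$. Hence $x_k\le4$ and $v\ge1/6$.

*Part 3.* The new defense adds the constant row $(1/7,1/7)$ to (6). The value becomes $\max\{1/7,1/(2+x_k)\}$. Striking with probability $1/(2+x_k)$ remains optimal, and $\Delta_b<1$ still holds.

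For $H\le\mathrm{Tow}(k)$, the solution above remains valid because $v>1/7$, and no optimal defense isolates. From $b$, the state $c_k$ is reached with positive probability. In each $c_j$ with $j\ge1$, deception fails with positive probability, and the attacker then strikes. So $c_0$ is reached almost surely, after which rewards and budgets are zero.

For large $H$, put $v=1/7$ in (4). Then $x_k>5$, so the same formulas for $V$ solve the modified equation. Against the attacker's optimal strategy, the first two rows earn less than $1/7$. The defender therefore always isolates. ∎

## Appendix B
## Proof of Proposition 2

Let $\mathcal H$ be the field of germs at $+\infty$ of functions of $H$ definable, with real parameters, in $\mathbb R_{\mathrm{an},\exp}$. This is the real field with restricted analytic functions and exponentiation, and it is o-minimal [18]. Consequently, every germ in $\mathcal H$ has eventually constant sign and a limit in $[-\infty,\infty]$. The field $\mathcal H$ is closed under differentiation and under logarithms of positive germs. Write $f\asymp g$ if $f/g$ has a finite positive limit.

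Let $\mathbb R_{\mathrm{an}}^{\mathbb R}$ be the real field with restricted analytic functions and all real power functions. It is o-minimal and polynomially bounded [19]. It defines the logarithm on each compact subinterval of $(0,\infty)$.

*Lemma 1 (valuation inequality [12, 13]):* Let $X\subseteq\mathbb R^p$ be definable in $\mathbb R_{\mathrm{an}}^{\mathbb R}$ with $\dim X\le q$. Let $\gamma\in\mathcal H^p$ satisfy $\gamma(H)\in X$ for all large $H$. Then, for any positive $\ell_0,\dots,\ell_q$ in the field $\mathbb R(\gamma)$, some nontrivial real linear combination of $\log\ell_0,\dots,\log\ell_q$ is bounded.

In its usual form, the inequality concerns a finitely generated model of a polynomially bounded o-minimal theory. It says that the dimension of the value group over the field of exponents is at most the rank of the model. Lemma 1 is the case of the $\mathbb R_{\mathrm{an}}^{\mathbb R}$-definable closure of $\mathbb R$ and $\gamma$ in $\mathcal H$, whose rank over $\mathbb R$ is at most $q$.

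The second lemma is a form of Rosenlicht's asymptotic integration [11]. A proof is included.

*Lemma 2:* Let $\mathbb K\subseteq\mathcal H$ be a subfield closed under differentiation. Suppose that $\ell,f\in\mathbb K$ tend to $+\infty$ and that $\log f=o(\log\ell)$. Then $\mathbb K$ contains a germ $\asymp\log\ell$.

*Proof:* Put $t=\log\ell$. For $h\in\mathbb K$ tending to $+\infty$, define the positive germ
$$h^*=\frac{t'}{(\log h)'}=\frac{\ell'h}{\ell h'}\in\mathbb K.$$
L'Hôpital's rule gives
$$\lim h^*=\lim\frac{t}{\log h},\qquad\lim\frac{h^*}{t}=\lim\frac{\log t}{\log h}.$$
Also $h^*\le t^2$ eventually. Otherwise $(\log h)'<t'/t^2$ eventually, and $\log h$ would be bounded above.

It follows that $f_1=f^*$ tends to infinity and satisfies $f_1\le t^2$. Then $f_2=f_1^*$ satisfies $t/3\le f_2\le t^2$ eventually. Finally, $f_2^*/t$ has a limit in $[1/2,1]$. ∎

*Step 1: a smooth system.* Write $V=V_H$. As the unique solution of (2), $V$ is definable, so its coordinates belong to $\mathcal H$. Since $v_H$ is bounded, $v_\infty$ exists, as in [10].

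By the Shapley–Snow theorem [20], every matrix game has a square submatrix $M$ with the following properties. The number $C=\mathbf 1^{\mathsf T}\mathrm{adj}(M)\mathbf 1$ is nonzero, and the value is $\det M/C$. The vectors $\pi^{\mathsf T}=\mathbf 1^{\mathsf T}\mathrm{adj}(M)/C$ and $y=\mathrm{adj}(M)\mathbf 1/C$, padded with zeros, are optimal strategies. Differentiating $My=(\det M/C)\mathbf 1$ and multiplying by $\pi^{\mathsf T}$ shows that the gradient of $\det M/C$ is $\pi y^{\mathsf T}$.

By o-minimality, the following choices can be held fixed for all large $H$:

- one such submatrix in each state, with strategies $\pi_s$ and $y_s$;
- a best response $i_s$ to $u_s$ in each state;
- the set $D$ of states with $\lambda\Delta_s>1$.

With these choices, regard $B_s$, $N_s$ and $\Delta_s$ as rational functions of $(H,V)\in\mathbb R^{n+1}$. The curve $(H,V_H)$ solves $F=0$, where
$$F_s=\begin{cases}V(s)-N_s,&s\notin D,\\V(s)-B_s+\big(1+\log(\lambda\Delta_s)\big)/\lambda,&s\in D.\end{cases}$$

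Let $p_s=e^{-\lambda d_s}$, which equals $1/(\lambda\Delta_s)$ on $D$ and $1$ elsewhere. Along the curve, the differential of $F_s$ is $dV(s)-p_s\,dN_s-(1-p_s)\,dB_s$. Hence
$$\partial_VF=I-\beta\hat P,\qquad\partial_HF=-\hat PV/H^2,$$
where $\hat P$ is the transition matrix under the optimal strategies. In particular, $\partial_VF$ is invertible.

The entries of $\hat P$ lie in the field $\mathbb K=\mathbb R(H,V)\subseteq\mathcal H$. Since $V'=(I-\beta\hat P)^{-1}\hat PV/H^2$, the field $\mathbb K$ is closed under differentiation. Moreover,
$$v_H'=\frac{\Pi V-V}{H^2},\qquad\Pi=(1-\beta)(I-\beta\hat P)^{-1}\hat P,\tag{8}$$
and $\Pi$ is a stochastic matrix.

If $\max V-\min V\le\sqrt H$ eventually, integrating (8) gives $\|v_H-v_\infty\|_\infty\le2/\sqrt H$, and the proposition follows. So assume from now on that some difference $V(s)-V(s')$ eventually exceeds $\sqrt H$.

*Step 2: the curve lies in a definable set of dimension at most $n-1$.* Work in the real vector space $\mathcal H$ modulo bounded germs. Let $E$ be the span of the differences $V(s)-V(s')$, so that $\dim E\le n-1$.

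For $s\in D$, equation (2) and the boundedness of $(1-\beta)V$ give
$$d_s=B_s-V(s)-\frac1\lambda=\sum_{j,s'}u_s(j)P(s'|s,i_s,j)\big(V(s')-V(s)\big)+O(1).$$
Thus the budgets span a subspace of $E$. This subspace is proper, because every budget is $O(\log H)$ while some difference exceeds $\sqrt H$. Its dimension $r$ is therefore at most $n-2$.

Choose $D_0\subseteq D$ with $|D_0|=r$ whose budgets form a basis of this subspace. For each $s\in D\setminus D_0$, choose reals $a_{st}$ such that $d_s-\sum_{t\in D_0}a_{st}d_t$ is bounded. Put
$$G_s=F_s-\sum_{t\in D_0}a_{st}F_t\quad(s\in D\setminus D_0),\qquad G_s=F_s\quad(s\notin D).$$
For $s\notin D$, the function $G_s$ is rational. For $s\in D\setminus D_0$, it is a rational function plus
$$\frac1\lambda\log\Big(\lambda\Delta_s\prod_{t\in D_0}(\lambda\Delta_t)^{-a_{st}}\Big).$$
Along the curve, the argument of this logarithm stays in a compact subinterval of $(0,\infty)$. Hence all the $G_s$ are analytic and definable in $\mathbb R_{\mathrm{an}}^{\mathbb R}$ on a definable open set containing the tail of the curve.

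These $n-r$ functions arise from $F$ by row operations, so their gradients are linearly independent along the curve. The set $X$ where they vanish with independent gradients is thus a definable manifold containing the tail of the curve. Its dimension is
$$(n+1)-(n-r)=r+1\le n-1.$$

*Step 3: counting logarithms.* Fix a state $s$ for which $v_H(s)-v_\infty(s)$ is not eventually zero. Put $f=1/|v_H(s)-v_\infty(s)|$. Then $f\in\mathbb K$ and $f\to\infty$.

Suppose that $\log f=o(L_{n-1})$. Starting from $\ell_0=H$, repeated use of Lemma 2 gives $\ell_0,\dots,\ell_{n-1}\in\mathbb K$ with $\ell_j\asymp L_j$. Since $\log\ell_j\sim L_{j+1}$, no nontrivial linear combination of these $n$ logarithms is bounded. This contradicts Lemma 1 with $q=n-1$.

So $\log f/L_{n-1}$ has a positive limit, possibly infinite. Therefore $f\ge L_{n-2}^{c}$ eventually, for some $c>0$. Taking the smallest such $c$ over the states completes the proof. ∎

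## Appendix C
## Proof of Proposition 3

Fix an initial state $s_0$. Suppose that each state has finitely many *moves* $\omega$, each with its own transition law. A move is drawn with probability proportional to a weight $z_\omega\ge0$. Let $\mu(\omega)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\Pr(\omega_t=\omega)$, and let $\mu(s)$ be the sum over the moves of $s$. Put $\varepsilon=(1-\beta)/\beta=1/(H-1)$.

*Lemma 3:* There are polynomials $A_\omega(z,\varepsilon)$ with nonnegative coefficients such that $\mu(\omega)=A_\omega/A$, where $A=\sum_\omega A_\omega$. Every monomial contains exactly one weight from each state. If the weights sum to one in each state, then $A\ge\varepsilon^n$.

*Proof:* After each move, stop with probability $1-\beta$ in a sink labeled by that move. Then $\mu(\omega)$ is the probability of ending in sink $\omega$. Up to a factor depending only on $s$, the edge from $s$ to $s'$ has weight $\sum_\omega z_\omega P(s'|\omega)$, and the edge from $s$ to sink $\omega$ has weight $\varepsilon z_\omega$.

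A forest chooses one outgoing edge at each state without forming a cycle, and its weight is the product of its edge weights. By the forest formula [21, Ch. 6, §3], the probability of ending in $\omega$ is the total weight of the forests leading from $s_0$ to $\omega$, divided by the total weight of all forests. The factors depending only on $s$ cancel. For normalized weights, the forests that send every state directly to a sink contribute $\varepsilon^n$. ∎

Use the optimal strategies of Step 1 in Appendix B, and put $q_s=1-p_s$. The moves of $s$ are the action pairs after a failed deception, with weights $p_s\pi_s(i)y_s(j)$, and the pairs $(i_s,j)$ after a successful one, with weights $q_su_s(j)$. All these probabilities belong to $\mathcal H$, so their supports are eventually constant.

For any stationary profile with these supports, the normalized payoff is
$$J=\sum_\omega\mu(\omega)R(\omega)-\sum_s\mu(s)d_s,\qquad d_s=-\lambda^{-1}\log p_s.\tag{9}$$

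*Step 1: stationarity.* Consider a change of the profile at fixed $\varepsilon$. Differentiating the linear equations for its value shows that the derivative of $J$ is the $\mu(s)$-weighted sum of the derivatives of the one-step payoffs, with $Q$ held fixed.

At the optimal profile, the one-step payoff is $-d_s+p_s\pi_s^{\mathsf T}Q(s,\cdot,\cdot)y_s+q_sB_s$. It is stationary in $\pi_s$ and $y_s$ within their supports, by indifference. It is stationary in $p_s$ when $q_s>0$, by the choice of $d_s$. So every support-preserving change has derivative zero. The chain rule then gives
$$(H-1)\,v_H'(s_0)=-\varepsilon\,\partial_\varepsilon J.\tag{10}$$

*Step 2: rescaling.* Call a quantity *negligible* if it is $O(H^{-c})$ for some $c>0$. For a bounded nonnegative germ $z$, put $\alpha(z)=\lim(-\log z/\log H)\in[0,\infty]$, with $\alpha(0)=\infty$. Let $a(z)=\alpha(z)$ when this is finite, and $a(z)=0$ otherwise.

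Fix a large $H$. Multiply each probability $z$ among $p_s,q_s,\pi_s(i),y_s(j)$ by $e^{-a(z)\tau}$, and renormalize each distribution. Multiply $\varepsilon$ by $e^{-\tau}$. A dot will denote the derivative at $\tau=0$. By Step 1, $\dot J$ equals both sides of (10).

Each normalizing sum has logarithmic derivative $-\sum_z a(z)z$. This is negligible, because $a(z)>0$ makes $z$ negligible. So $\dot z/z=-a(z)$ up to a negligible error, for every nonzero probability $z$.

Now consider the nonzero monomials of Lemma 3, evaluated at this profile. All have bounded logarithmic derivatives. A monomial $M$ with $\alpha(M)<\infty$ has $\dot M/M=-\alpha(M)$ up to a negligible error.

Let $\alpha_0$ be the least value of $\alpha(M)$. It is finite because $A\ge\varepsilon^n$. If $\alpha(M)>\alpha_0$, then $M/A$ is negligible. Therefore $(\dot A_\omega+\alpha_0A_\omega)/A$ is negligible for every $\omega$, and so is $\dot\mu(\omega)$.

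Since $d_s=O(\log H)$, every $\alpha(p_s)$ is finite. Differentiating (9) now gives
$$(H-1)\,v_H'(s_0)=-\frac1\lambda\sum_s\alpha(p_s)\,\mu(s)+O(H^{-c}).\tag{11}$$
The sum is nonnegative. Dividing by $H-1$ and integrating from $H$ to infinity proves the first assertion.

*Step 3: full support.* By (11), it suffices to show that $\mu(s)$ is negligible whenever $\alpha(p_s)>0$. For such a state, $q_s\to1$, and $\Delta_s=1/(\lambda p_s)$ exceeds a positive power of $H$.

Choose an attack $j$ with $Q(s,i_s,j)\le N_s$. Let $\omega$ be the move $(i_s,j)$ after a successful deception. Multiply only its weight by $e^\tau$, keeping $\varepsilon$ and all the charges $d_{s'}$ fixed. The derivative formula of Step 1, together with $V(s)+d_s=B_s-1/\lambda$, gives
$$\dot J=\mu(\omega)\big(Q(s,i_s,j)-d_s-V(s)\big)\le-\mu(s)\,q_s\,u_s(j)\,(\Delta_s-1/\lambda).$$

On the other hand, Lemma 3 gives $0\le\dot A_{\omega'}\le A_{\omega'}$ for every move $\omega'$. Hence $|\dot\mu(\omega')|\le\mu(\omega')$, and (9) gives $|\dot J|=O(\log H)$. Since $\min_j u_s(j)>0$, it follows that $\mu(s)=O(\log H/\Delta_s)$, which is negligible. ∎

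## Appendix D
## Proof of Proposition 4

*Upper bound.* Let $\bar v$ be the normalized value, at the initial state $s_0$, of the Markov decision process in which the attacker is always uniform and nothing is spent. The right side of (1) is at most $B_s$, so $v_H(s_0)\le\bar v$.

Let the flat defender spend $d>0$ and follow an optimal stationary policy of that process, whether or not deception succeeds. Put $p=e^{-\lambda d}$. The attacker has a pure stationary best response. Under this response, the probability of each attack in each state is its uniform probability multiplied by a factor between $1-p$ and $1-p+mp=(1-p)\rho(d)$.

Apply Lemma 3 with attacks as moves. The normalized reward before charges is $W/(W+W_0)$, where
$$W=\sum_\omega A_\omega R(\omega),\qquad W_0=\sum_\omega A_\omega\big(1-R(\omega)\big).$$
Relative to uniform play, $W$ is multiplied by at least $(1-p)^n$, and $W_0$ by at most $(1-p)^n\rho(d)^n$.

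If $\bar v\in\{0,1\}$, this reward is unchanged, so the flat defender loses at most $d$. Otherwise write $\bar v=\sigma(\theta)$. Then
$$v_H(s_0)-v_H^d(s_0)\le d+\sigma(\theta)-\sigma(\theta-n\log\rho(d)).\tag{12}$$
Taking the infimum over $d$ proves $\Gamma\le\Lambda_n$.

Since $\sigma'\le1/4$, the right side of (12) is at most $d+nm/(4(e^{\lambda d}-1))$. At $d=d^\circ$, this equals $d^\circ+1/\lambda$, which is the explicit bound.

*Lower bound.* Put $k=n-2$, fix $\theta$, and let $\eta>0$ be small. Consider a game with one defense and states $0,1,\dots,k+1$. The reward is $1$ in state $k+1$ and $0$ elsewhere. The state changes only as follows.

- From $0$, it moves up with probability $\eta e^\theta$.
- From $k+1$, it moves down with probability $\eta$.
- From an interior state, attack 1 moves it down, and any other attack moves it up with probability $1/(m-1)$.

Against a flat budget $d$, let the informed attacker always use attack 1. In each interior state, the ratio of the downward to the upward probability is then $\rho(d)$. By detailed balance, the stationary distribution $\nu$ satisfies $\nu_{k+1}/\nu_0=e^\theta\rho(d)^{-k}$. The average net reward is therefore at most
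$$\sigma(\theta-k\log\rho(d))-d.$$
From every state, state $0$ is reached within $k+1$ steps with probability at least $\eta m^{-k}$. So the normalized discounted reward converges to the average reward as $H\to\infty$, uniformly in $d$.

Now let the defender spend a fixed amount $d_1>0$ in interior states and nothing at the two ends. Against each of the finitely many pure stationary attackers, the down-to-up ratios are at most $\rho(d_1)$. Hence $\nu_{k+1}/\nu_0\ge e^\theta\rho(d_1)^{-k}$. All interior up and down probabilities are at least $(1-e^{-\lambda d_1})/m$, so the interior has stationary mass $O(\eta)$ as $\eta\to0$.

Let $H\to\infty$, then $\eta\to0$, and then $d_1\to\infty$. The reward guaranteed by this strategy has lower limit at least $\sigma(\theta)$. Subtracting the flat bound and taking the supremum over $\theta$ gives $\Gamma\ge\Lambda_{n-2}$.

*Asymptotics.* The explicit bound, which holds for every index $k$, gives $\lambda\Lambda_k\le1+\log(\lambda km/4)+o(1)$. Under the stated assumptions, $(1+\log(\lambda km/4))/\lambda\to0$.

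For the reverse inequality, take $\theta=0$ in (3), write $t=k\log\rho(d)$, and fix $\delta>0$. If $t>\delta$, the expression in braces is at least $\sigma(0)-\sigma(-\delta)$. This positive constant eventually exceeds $(1+\log(\lambda km/4))/\lambda$.

If $t\le\delta$, then
$$e^{\lambda d}\ge\frac{m}{e^{t/k}-1}\ge\frac{km\,e^{-\delta}}{t},\qquad\sigma(0)-\sigma(-t)\ge\frac{te^{-\delta}}4.$$
So $\lambda$ times the expression in braces is at least
$$\log\frac{km}{t}-\delta+\frac{\lambda te^{-\delta}}4\ \ge\ 1+\log\frac{\lambda km}4-2\delta.$$
Since $\delta$ is arbitrary, the claim follows. ∎

## References

[1] T. E. Carroll and D. Grosu. A game theoretic investigation of deception in network security. *Security and Communication Networks*, 4(10):1162–1172, 2011.

[2] J. Zhuang, V. M. Bier, and O. Alagoz. Modeling secrecy and deception in a multiple-period attacker–defender signaling game. *European Journal of Operational Research*, 203(2):409–418, 2010.

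[3] S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz. On the power of deception in repeated games. *arXiv:2607.23049*, 2026.

[4] X. He, M. M. Islam, R. Jin, and H. Dai. Foresighted deception in dynamic security games. In *Proc. of IEEE ICC*, 2017.

[5] T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1(3):197–208, 1976.

[6] K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, and E. P. Tsigaridas. Exact algorithms for solving stochastic games. In *Proc. of ACM STOC*, 2011.

[7] K. A. Hansen, R. Ibsen-Jensen, and P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. *arXiv:1007.1812*, 2010.

[8] X. Allamigeon, S. Gaubert, J. Grand-Clément, and R. Katz. Sharper bounds on the thresholds for sensitive and Blackwell optimality. *arXiv:2610.10295*, 2026.

[9] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, 3:172–186, 2013.

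[10] J. Bolte, S. Gaubert, and G. Vigeral. Definable zero-sum stochastic games. *Mathematics of Operations Research*, 40(1):171–191, 2015.

[11] M. Rosenlicht. The rank of a Hardy field. *Transactions of the AMS*, 280(2):659–671, 1983.

[12] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4):1051–1094, 1996.

[13] L. van den Dries. T-convexity and tame extensions II. *Journal of Symbolic Logic*, 62(1):14–34, 1997.

[14] M. Oliu-Barton. The asymptotic value in finite stochastic games. *Mathematics of Operations Research*, 39(3):712–721, 2014.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[16] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

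[17] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

[18] L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140(1):183–205, 1994.

[19] C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68(1):79–94, 1994.

[20] L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games I*. Princeton University Press, 1950.

[21] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
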